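\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setenumerate[1]{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spr}{S_{\mathrm{pr}}}
\newcommand{\Sobs}{S_{\mathrm{obs}}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\Gpos}{\Gamma_{\mathrm{pos}}}
\newcommand{\hGpos}{\widehat{\Gamma}_{\mathrm{pos}}}
\newcommand{\mpr}{\mu_{\mathrm{pr}}}
\newcommand{\mpos}{\mu_{\mathrm{pos}}}
\newcommand{\hmpos}{\widehat{\mu}_{\mathrm{pos}}}
\newcommand{\sobs}{\sigma_{\mathrm{obs}}}
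\newcommand{\hG}{\widehat{G}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EKL}{\E\,\mathrm{D}_{\mathrm{KL}}(\pi^Y\Vert\widehat{\pi}^Y)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Exact posterior errors of likelihood-informed reduced-order models,\\
with sharp rates for a class of elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-order models lower the cost of Bayesian inversion, but they perturb the posterior.
For linear Gaussian inverse problems, Lie, Scheffels and Ullmann bounded the perturbation caused by projecting the state equation onto the $r$-dimensional likelihood-informed subspace.
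Their bounds are of first order in the error of the root prior-preconditioned Hessian, and they give no rate in $r$.
Assuming only that the reduced system is invertible, we compute the posterior errors exactly.
We show that the covariance error is of second order, obtain explicit constants, and remove a range condition on the prior mean.
We then determine the rates for symmetric second-order elliptic source problems on smooth domains of dimension $k\leq 3$, with point observations of fixed total precision and a Whittle--Mat\'ern prior of exponent $s\geq1$, $s>k/2$, whose Robin boundary condition is not shared by the state.
For all $r$ up to a threshold set by the resolution of the sensors, the reduced system is invertible.
In this range, and for $r$ larger than a constant, the covariance error has exact order $r^{-3/k}$ and the root mean square error of the mean has exact order $r^{-3/(2k)}$, however smooth the prior is.
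Finally, we observe that a change of trial basis, costing $r$ further offline solves, removes this barrier and reproduces the optimal low-rank approximation.
\end{abstract}

\section{Introduction}

Solving a Bayesian inverse problem usually takes many evaluations of a forward model, and each evaluation may require the solution of a partial differential equation (PDE).
Often the data change the prior appreciably in only a few directions, which span the likelihood-informed subspace (LIS).
Scheffels, Qian, Papaioannou and Ullmann \cite{SQPU} used this subspace to reduce the PDE itself.
Their reduced-order model (ROM) is a Petrov--Galerkin method that seeks the state in the $r$-dimensional LIS.

An error analysis of this ROM was given by Lie, Scheffels and Ullmann \cite{LSU}.
Their main theorem bounds the $p$-Schatten norm of the error in the root prior-preconditioned Hessian by a quantity $b(p,r)$, and bounds the errors in the posterior covariance and mean by multiples of $b(p,r)$ and $b(\infty,r)$.
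The theorem assumes that the reduced system is invertible, and its posterior bounds assume that the prior mean lies in the range of the prior covariance.
Its authors point out that the posterior bounds are not tight.
Moreover, $b(p,r)$ contains the inverse of the reduced system matrix, so the theorem does not say how fast the errors decay with $r$.

The first contribution of this paper is a sharp form of that theorem, Theorem~\ref{thm:main}.
It holds for every finite-dimensional problem of the type considered in \cite{LSU}, every prior mean, and every trial basis for which the reduced system is invertible.
If $e(p,r)\leq b(p,r)$ denotes the error in the root prior-preconditioned Hessian, then
\[
 \norm{\Gpos-\hGpos}_p\leq\norm{\Gpr}_\infty\,e(2p,r)^2\leq\norm{\Gpr}_\infty\,b(\infty,r)\,b(p,r).
\]
The constant in the first inequality is optimal, and there is a lower bound of the same order.
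The theorem also gives explicit bounds for the mean, and two-sided bounds for the expected Kullback--Leibler divergence.

The second and principal contribution, Theorem~\ref{thm:rates}, is an a priori analysis.
We consider a symmetric second-order elliptic PDE on a smooth domain in $\R^k$, $k\leq3$, with an unknown source.
The state is observed at finitely many points of resolution $h$, with fixed total noise precision.
The prior covariance is the power $-s$ of a shifted Robin Laplacian, with $s\geq1$ and $s>k/2$, and we assume that not every state satisfies the Robin condition.
The undiscretised cantilever bar of \cite{LSU,SQPU} is an example.
For $r\leq c_0h^{-k}$ we prove that the reduced system is invertible and that $e(\infty,r)$ has exact order $r^{-3/(2k)}$, whereas the best rank-$r$ approximation has error of order $r^{-(s+2)/k}$.
When $r$ also exceeds a constant, we obtain the exact orders of the posterior errors.

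The main insight is that the ROM is stable for these problems, but that its trial space has the wrong boundary behaviour.
The LIS inherits the boundary condition of the prior, and this caps the rate at which it can approximate states.
The remedy is to use as trial vectors the states generated by the LIS.
Proposition~\ref{prop:optimal} shows that this reproduces the optimal low-rank approximation.
The observation is elementary, but it provides an optimal likelihood-informed ROM, whose development is named as a direction for future research in \cite[Section 5]{LSU}.

\subsection{Related literature}

Low-rank posterior approximations based on the prior-preconditioned Hessian appear in \cite{Flath}.
Their optimality was proved in \cite{Spantini}, and extended to singular priors in \cite{KQF} and to Hilbert spaces in \cite{CL}.
The work closest to ours is \cite{LSU}, whose decomposition of the reduced forward model is our starting point.
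There, the posterior bounds are deduced from a general perturbation theorem \cite[Theorem 3.1]{KL}.
We use instead that the exact and the reduced posterior are product measures in the same coordinates.
Projection onto the LIS has since been applied to nonlinear smoothing problems in \cite{YQ}, without error bounds.
For a general surrogate, the expected Kullback--Leibler divergence is at most half the prior mean square of the noise-weighted forward error; see \cite{CZ} and \cite[eq.~(2.1)]{Zhang}.
For this divergence, our additions are thus the exact formula, the lower bound and the rate.

Our a priori analysis adapts classical tools: Jackson and Bernstein inequalities \cite{DL}, and the finite element technique of proving stability from an approximation estimate and an inverse estimate \cite{BS}.
The exponent $3/2$ is familiar from the $L^2$ error of expansions in Neumann eigenfunctions, whose coefficients generically decay quadratically \cite{IN}.
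Hidden boundary conditions also limit superconvergence in kernel interpolation \cite{Schaback,KSW}.
In our setting the trial space depends jointly on the prior, the PDE and the sensors, and the projection is oblique, so the required inequalities have to be established first.

Building a trial basis from responses to selected inputs is the standard device of interpolatory model reduction \cite{BGW}.
State snapshots generated from parameters in the LIS are used in \cite{CMW}.

\subsection{Outline}

Section~\ref{sec:setting} describes the inverse problem, the ROM and the main theorem of \cite{LSU}.
Section~\ref{sec:error} contains the finite-dimensional error analysis, and Section~\ref{sec:rates} the convergence rates.
Section~\ref{sec:conclusion} concludes.
The proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Notation}

We write $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$ for the singular values of $X$, and $\norm{X}_p$ for their $\ell_p$ norm, $1\leq p\leq\infty$.
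For vectors, $\norm{\cdot}_2$ is the Euclidean norm.
For an orthogonal matrix $X$, the first $r$ columns form $X_r$ and the others form $X_\bot$.
Empty matrices have norm zero.
The symbol $I$ denotes an identity, and $\preceq$ is the semidefinite order.

\section{Setting}
\label{sec:setting}

\begin{assumption}
\label{ass:main}
The data are $Y=Gf+\epsilon\in\R^m$ with $G=CK^{-1}$, where $C\in\R^{m\times d}$ and $K\in\R^{d\times d}$ is invertible.
The parameter $f\sim\cN(\mpr,\Gpr)$ and the noise $\epsilon\sim\cN(0,\Gobs)$ are independent.
The matrix $\Gobs$ is invertible, while $\Gpr$ may be singular.
\end{assumption}

Given $Y=y$, the posterior is $\pi^y=\cN(\mpos(y),\Gpos)$, where
\begin{equation}
\label{eq:posterior}
\begin{aligned}
 \mpos(y)&=\mpr+\Gpr G^\top(G\Gpr G^\top+\Gobs)^{-1}(y-G\mpr),\\
 \Gpos&=\Gpr-\Gpr G^\top(G\Gpr G^\top+\Gobs)^{-1}G\Gpr.
\end{aligned}
\end{equation}
The same formulas with a matrix $\hG$ in place of $G$ define $\widehat\pi^y=\cN(\hmpos(y),\hGpos)$.
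Expectations are taken over $Y$, distributed according to the exact model.

\subsection{Optimal low-rank approximation}

Let $n=\rank\Gpr$.
Write $\Gpr=\Spr\Spr^\top$ and $\Gobs=\Sobs\Sobs^\top$, with $\Spr\in\R^{d\times n}$ and $\Sobs\in\R^{m\times m}$.
Fix a singular value decomposition (SVD) of the root prior-preconditioned Hessian,
\[
 A\coloneqq\Sobs^{-1}G\Spr=\Omega\Delta\Phi^\top,\qquad \delta_i\coloneqq\sigma_i(A),\qquad \mathfrak r\coloneqq\rank A,
\]
with $\Omega$ and $\Phi$ orthogonal and $\delta_i=0$ for $i>\mathfrak r$.
For $1\leq r\leq\mathfrak r$, put
\[
 \Lambda\coloneqq\diag(\delta_1,\dots,\delta_r),\qquad
 \Sigma\coloneqq\Omega_\bot^\top A\Phi_\bot,\qquad
 V_r\coloneqq\Spr\Phi_r,\qquad
 W_r\coloneqq G^\top\Sobs^{-\top}\Omega_r\Lambda^{-1}.
\]
Then $W_r^\top\Spr=\Phi_r^\top$ and $W_r^\top V_r=I$, so $P_r\coloneqq V_rW_r^\top$ is a projector onto the LIS $\ran V_r$.
The optimal low-rank forward model is $\hG^{\mathrm{OLR}}\coloneqq GP_r$.
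As in \cite[Proposition 2.5]{LSU}, it satisfies
\begin{equation}
\label{eq:OLR}
 \Sobs^{-1}\hG^{\mathrm{OLR}}=\Omega_r\Lambda W_r^\top,\qquad
 \norm{\Sobs^{-1}(G-\hG^{\mathrm{OLR}})\Spr}_p=\norm{\Sigma}_p\eqqcolon t(p,r).
\end{equation}
By the Eckart--Young--Mirsky theorem, no forward model of rank at most $r$ has a smaller error.

\subsection{Reduced-order model}

We keep $W_r$ as the test basis and allow any trial basis $U\in\R^{d\times r}$.
Since $GK=C$, the reduced system matrix is
\begin{equation}
\label{eq:Khat}
 \hK\coloneqq W_r^\top KU=\Lambda^{-1}\Omega_r^\top\Sobs^{-1}CU.
\end{equation}
We call $U$ \emph{admissible} if $\hK$ is invertible.
In this case we define
\begin{equation}
\label{eq:Ghat}
 \hG\coloneqq CU\hK^{-1}W_r^\top,\qquad
 N\coloneqq\Omega_\bot^\top\Sobs^{-1}CU\hK^{-1},\qquad
 b(p,r)\coloneqq t(p,r)+\norm{N}_p.
\end{equation}
The ROM of \cite{SQPU} is the case $U=V_r$, and $b(p,r)$ is then the quantity of the same name in \cite{LSU}.
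If $V_r$ is admissible, then \cite[Theorem 3.3]{LSU} gives $\norm{\Sobs^{-1}(G-\hG)\Spr}_p\leq b(p,r)$.
If also $\mpr\in\ran\Spr$, it gives
\begin{equation}
\label{eq:LSU}
 \norm{\Gpos-\hGpos}_p\leq C_1'\,b(p,r),\qquad
 \norm{\mpos(y)-\hmpos(y)}_2\leq C_2'\,b(\infty,r).
\end{equation}
Both constants depend on $\Spr$, $\Sobs$, $G$ and $\hG$, and $C_2'$ depends in addition on $y$ and $\mpr$.

\section{Error analysis}
\label{sec:error}

Let $U$ be admissible, and define
\begin{gather*}
 D\coloneqq I+\Lambda^2,\qquad F\coloneqq ND^{-1}N^\top,\qquad
 \beta\coloneqq\Omega_\bot^\top\Sobs^{-1}(G-\hG)\mpr,\\
 M\coloneqq I+\Sigma\Sigma^\top+NN^\top-F+\beta\beta^\top.
\end{gather*}
The data enter through the two residuals
\[
 \xi\coloneqq\Omega_\bot^\top\Sobs^{-1}(y-G\mpr),\qquad
 \zeta\coloneqq\Omega_\bot^\top\Sobs^{-1}(y-\hG\mpos(y)).
\]

\begin{lemma}[Error identities]
\label{lem:identities}
Suppose that Assumption~\ref{ass:main} holds, $1\leq r\leq\mathfrak r$, and $U$ is admissible. Then
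\begin{align}
 \Sobs^{-1}\hG&=(\Omega_r\Lambda+\Omega_\bot N)W_r^\top,\qquad
 \Sobs^{-1}(G-\hG)\Spr=\Omega_\bot[-N\,|\,\Sigma]\,\Phi^\top,\label{eq:id-forward}\\
 \Gpos-\hGpos&=\Spr\Phi
 \begin{bmatrix}D^{-1}N^\top(I+F)^{-1}ND^{-1}&0\\0&-\Sigma^\top(I+\Sigma\Sigma^\top)^{-1}\Sigma\end{bmatrix}
 \Phi^\top\Spr^\top,\label{eq:id-cov}\\
 \mpos(y)-\hmpos(y)&=\Spr\Phi
 \begin{bmatrix}-D^{-1}N^\top(I+F)^{-1}\zeta\\ \Sigma^\top(I+\Sigma\Sigma^\top)^{-1}\xi\end{bmatrix},\label{eq:id-mean}\\
 2\,\EKL&=\sum_{i>r}\log(1+\delta_i^2)+\tr\big[F-\log(I+F)+F(I+F)^{-1}M\big].\label{eq:id-KL}
\end{align}
For $y=Y$ we have $\E\,\xi\xi^\top=I+\Sigma\Sigma^\top$ and $\E\,\zeta\zeta^\top=M$.
\end{lemma}

The proof is in Appendix~\ref{sec:proofs-error}.
For $U=V_r$, \eqref{eq:id-forward} restates the decomposition in \cite{LSU}.
The important feature of \eqref{eq:id-cov} is that it has no term linear in $N$ or $\Sigma$.

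To state the resulting bounds, let $\lambda_-$ and $\lambda_+$ be the smallest positive and the largest eigenvalue of $\Gpr$, and let
\[
 e(p,r)\coloneqq\norm{(NN^\top+\Sigma\Sigma^\top)^{1/2}}_p,\qquad
 \chi\coloneqq1+e(\infty,r)^2+\norm{\beta}_2^2.
\]
For $\delta\geq0$, let $q(p,\delta)$ be the $\ell_p$ norm of the vector formed by all the numbers
\[
 \frac{\sigma_j(N)^2}{(1+\delta^2)(1+\delta^2+\sigma_j(N)^2)}\quad(j\geq1),
 \qquad\qquad\frac{\delta_i^2}{1+\delta_i^2}\quad(i>r).
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, $1\leq r\leq\mathfrak r$, and $U$ is admissible. Let $1\leq p\leq\infty$.
\begin{enumerate}
\item We have $\norm{\Sobs^{-1}(G-\hG)\Spr}_p=e(p,r)$ and $\frac12b(p,r)\leq e(p,r)\leq b(p,r)$.
\item The covariance error satisfies
\begin{equation}
\label{eq:cov-bound}
 \lambda_-\,q(p,\delta_1)\leq\norm{\Gpos-\hGpos}_p\leq\lambda_+\,q(p,\delta_r)
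 \leq\lambda_+\min\big\{e(2p,r)^2,\ \tfrac12b(p,r)\big\}.
\end{equation}
\item For $y\in\R^m$, let $\rho=\norm{\Sobs^{-1}(y-G\mpr)}_2$ and $\widehat\rho=\norm{\Sobs^{-1}(y-\hG\mpr)}_2$. Then
\[
 \norm{\mpos(y)-\hmpos(y)}_2^2\leq\lambda_+\big(\delta_{r+1}^2\,\rho^2+\norm{ND^{-1}}_\infty^2\,\widehat\rho^{\,2}\big).
\]
Moreover, $\E\norm{\mpos(Y)-\hmpos(Y)}_2^2\leq\lambda_+\,\chi\,e(2,r)^2$.
\item The expected Kullback--Leibler divergence satisfies
\[
 \tfrac14\tr F\leq\EKL-\tfrac12\sum_{i>r}\log(1+\delta_i^2)\leq\tfrac12\chi\tr F.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs-error}.

Theorem~\ref{thm:main} implies \eqref{eq:LSU} for every prior mean, with $C_1'=\lambda_+/2$ and $C_2'=\lambda_+^{1/2}\max\{\rho,\widehat\rho\}$.
In particular, $C_1'$ need not depend on the forward model or the noise.
Since $e(2p,r)^2\leq e(\infty,r)e(p,r)$, one may also take $C_1'=\lambda_+b(\infty,r)$, which vanishes with the forward error.

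\begin{remark}[Sharpness]
\label{rem:sharp}
We have $e(2p,r)^2\leq2\norm{\diag(N^\top N,\Sigma^\top\Sigma)}_p$ by the triangle inequality, and hence
\[
 q(p,\delta_1)\geq\frac{e(2p,r)^2}{2(1+\delta_1^2)(1+\delta_1^2+e(\infty,r)^2)}.
\]
So the covariance error is exactly of second order.
Next, take $d=m=n$, $\Spr=\Sobs=I$, a positive diagonal matrix $\Delta$ with decreasing entries, any $Z\in\R^{(d-r)\times r}$, and
\[
 K=\begin{bmatrix}I&Z^\top\\Z&I+ZZ^\top\end{bmatrix},\qquad C=\Delta K.
\]
With $\Omega=\Phi=I$ and $U=V_r$ we get $\hK=I$ and $N=\Sigma Z$.
If $Z=0$ and $d=r+1$, then $e(p,r)=b(p,r)=\delta_d$ and the covariance error is $\delta_d^2/(1+\delta_d^2)$.
The cases $\delta_d\to0$ and $\delta_d=1$ show that neither constant in the last bound of \eqref{eq:cov-bound} can be lowered.
Since $Z$ is arbitrary, the example also shows that the singular values $\delta_i$ do not control $e(p,r)$, even for symmetric positive definite $K$.
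A convergence rate therefore requires further structure.
\end{remark}

The ROM differs from the optimal approximation only through $N$.
This identifies the best trial bases.

\begin{proposition}[Optimal trial bases and exact recovery]
\label{prop:optimal}
Suppose that Assumption~\ref{ass:main} holds and $1\leq r\leq\mathfrak r$.
\begin{enumerate}
\item The basis $U=K^{-1}V_r$ is admissible, with $\hK=I$, $N=0$ and $\hG=\hG^{\mathrm{OLR}}$.
\item An admissible $U$ minimises $\EKL$ among all admissible bases if and only if $N=0$, which is equivalent to $\ran(CU)=\ran(GV_r)$.
\item For admissible $U$ and any $y$, we have $\widehat\pi^y=\pi^y$ if and only if $r=\mathfrak r$ and $N=0$.
If $\mathfrak r=m$ or $\Gpr$ is invertible, then $r=\mathfrak r$ implies $N=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:proofs-error}.
Forming $K^{-1}V_r$ takes $r$ solves with $K$.
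These are independent of the data, and the size of the reduced system is unchanged.

\begin{remark}
Exact recovery is proved in \cite{LSU} for $r=m$, while the abstract of that paper states it for $r=\mathfrak r$.
The latter statement needs the condition $N=0$.
For example, let $C=\Gobs=I\in\R^{2\times2}$, $\Spr=(1,0)^\top$ and $K=\big[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\big]$.
Then $A=(1,1)^\top$ and $\mathfrak r=1$.
For $U=V_1$ we find $\hK=1/2$ and $\hG\Spr=(2,0)^\top$.
The first component of $f$ has posterior variance $1/3$, but the ROM gives $1/5$.
\end{remark}

\section{Convergence rates}
\label{sec:rates}

\subsection{Elliptic source problems}

We now let the parameter and the state be functions on a bounded domain $\cO\subset\R^k$ with smooth boundary, where $k\in\{1,2,3\}$.
The norm and inner product of $L^2=L^2(\cO)$ are $\norm{\cdot}$ and $(\cdot,\cdot)$.

\begin{assumption}
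\label{ass:pde}
The model $Y=CK^{-1}f+\epsilon$, with independent Gaussian $f$ and centred Gaussian $\epsilon$, has the following form.
\begin{enumerate}
\item $K$ is a positive self-adjoint operator on $L^2$ with $C_c^\infty(\cO)\subset\dom K\subset H^2$, and $\norm{Ku}$ is equivalent to $\norm{u}_{H^2}$ on $\dom K$.
\item $\mpr\in L^2$ and $\Gpr=B^{-s}$, with $s\geq1$ and $s>k/2$. Here
\[
 B=\alpha_0-\alpha_1\nabla^2,\qquad \dom B=\{g\in H^2:\gamma g=0\},\qquad
 \gamma g\coloneqq(\partial_\nu g+\alpha_2g)|_{\partial\cO},
\]
where $\alpha_0,\alpha_1>0$ and $\alpha_2\geq0$ are constants and $\nu$ is the outer normal.
\item There is $u\in\dom K$ with $\gamma u\neq0$.
\item $Cu=(u(z_j))_{j=1}^m$ for points $z_j\in\overline\cO$, and $\Gobs=\sobs^2\diag(|\cO_j|^{-1})_{j=1}^m$ for some $\sobs>0$ and some partition of $\cO$ into sets $\cO_j$ of positive measure.
\end{enumerate}
The \emph{resolution} of the sensors is $h\coloneqq\max_j\sup_{z\in\cO_j}|z-z_j|$.
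\end{assumption}

Conditions (i) and (iii) hold, for example, for $K=-\nabla\cdot(a\nabla)$ with a smooth positive coefficient $a$ on $\overline\cO$ and Dirichlet boundary conditions.
Condition (ii) describes a Whittle--Mat\'ern prior, and $s>k/2$ means that $\Gpr$ has finite trace.
Every diagonal noise covariance can be written as in (iv), and the total precision is then $\tr\Gobs^{-1}=|\cO|/\sobs^2$.
The sets $\cO_j$ need not be regular and need not contain $z_j$.

We take $\Spr=B^{-s/2}$ and $\Sobs=\Gobs^{1/2}$, read transposes as adjoints, and let the columns of $\Phi$ be an orthonormal basis of $L^2$.
The formulas \eqref{eq:posterior} remain valid \cite[Section 6]{Stuart}.
For a trial basis in $H^2\subset C(\overline\cO)$, we define $\hK$ by the last expression in \eqref{eq:Khat}, in which $K$ has been moved onto the test functions.
This covers $V_r$, whose columns lie in $\ran\Gpr\subset\dom B$.
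Lemma~\ref{lem:identities}, Theorem~\ref{thm:main} with $\lambda_-=0$, and Proposition~\ref{prop:optimal}(i) then hold with the same proofs, because only the first $\mathfrak r\leq m$ coordinates in the basis $\Phi$ are updated.

We write $\lesssim$ for an inequality up to a positive constant that depends only on $\cO$, $K$, $B$, $s$, $\mpr$ and $\sobs$, and $\asymp$ if both $\lesssim$ and $\gtrsim$ hold.
These constants are independent of $r$, $p$, $m$, the sensors and the choice of SVD.

\begin{theorem}
\label{thm:rates}
Suppose that Assumption~\ref{ass:pde} holds.
There is $c_0>0$, depending only on $\cO$, $K$, $B$ and $s$, such that the following statements hold for $1\leq r\leq c_0h^{-k}$.
\begin{enumerate}
\item We have $r<\mathfrak r$, and $V_r$ is admissible.
\item For $U=V_r$ and $2\leq p\leq\infty$,
\begin{equation}
\label{eq:rates-forward}
 e(p,r)\asymp b(p,r)\asymp r^{-3/(2k)},\qquad\text{whereas}\qquad t(\infty,r)\asymp r^{-(s+2)/k}.
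\end{equation}
\item For $U=V_r$ and $1\leq p\leq\infty$, each of the three quantities
\[
 \norm{\Gpos-\hGpos}_p,\qquad \E\norm{\mpos(Y)-\hmpos(Y)}^2,\qquad \EKL
\]
is $\lesssim r^{-3/k}$.
Each of them is $\asymp r^{-3/k}$ if in addition $r\geq r_0$, where $r_0$ depends only on $\cO$, $K$, $B$, $s$ and $\sobs$.
\item For $U=K^{-1}V_r$, we have $e(\infty,r)\asymp r^{-(s+2)/k}$ and $\norm{\Gpos-\hGpos}_\infty\lesssim r^{-2(s+2)/k}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs-rates}.

Part (i) proves, in the stated range of $r$, the invertibility that is postulated in \cite[Assumption 2.6]{LSU}.
By (ii) and (iii), the factor $b(p,r)$ in \eqref{eq:LSU} decays, for $p\geq2$, at exactly half the order of the covariance error.
By (ii), the ROM misses the optimal error by the factor
\[
 e(\infty,r)/t(\infty,r)\asymp r^{(s+1/2)/k},
\]
and this ratio does not depend on $\sobs$.
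A smoother prior speeds up the optimal approximation, but does not improve the order of the ROM.

\begin{remark}[Discretised problems]
Consider the $m\times m$ matrices $H=AA^\top$ and $H'=\Sobs^{-1}C\Gpr G^\top\Sobs^{-\top}$.
For $U=V_r$ we have $\Sobs^{-1}CV_r=H'\Omega_r\Lambda^{-1}$, and so
\[
 \Lambda\hK\Lambda=\Omega_r^\top H'\Omega_r,\qquad
 N=\Omega_\bot^\top H'\Omega_r(\Omega_r^\top H'\Omega_r)^{-1}\Lambda,\qquad
 \Sigma\Sigma^\top=\Omega_\bot^\top H\Omega_\bot.
\]
Fix the sensors and $r\leq c_0h^{-k}$.
Take finite-dimensional discretisations whose matrices $H$ and $H'$ converge to those of the PDE, the latter up to nonzero scalar factors.
Every limit point of their matrices $\Omega$ belongs to an SVD of the limit problem, and Theorem~\ref{thm:rates} covers every SVD.
By compactness of the orthogonal group, (i) and (ii) therefore hold for all sufficiently fine discretisations, with constants changed by at most a factor of two.
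\end{remark}

\subsection{Cantilever bar}

In the bar problem of \cite[Section 4.1]{LSU}, $\cO=(0,L)$ and $K$ is a positive multiple of $-\mathrm d^2/\mathrm dz^2$ with $u(0)=u'(L)=0$.
The load has covariance kernel $\sigma_Q^2\exp(-|z-z'|/\theta)$.
This is the Green's function of
\[
 B=\frac{\theta}{2\sigma_Q^2}\Big(\frac1{\theta^2}-\frac{\mathrm d^2}{\mathrm dz^2}\Big),\qquad \gamma g=\partial_\nu g+g/\theta.
\]
Thus Assumption~\ref{ass:pde}(i) and (ii) hold with $k=s=1$, and $u(z)=z(2L-z)$ verifies (iii).
For $m$ equispaced sensors with equal noise variances $m\sobs^2/L$, we may take $h=L/m$.
For $r_0\leq r\leq c_0m/L$, Theorem~\ref{thm:rates} gives the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
Trial basis & $\norm{\Sobs^{-1}(G-\hG)\Spr}_\infty$ & $\norm{\Gpos-\hGpos}_\infty$\rule{0pt}{13pt}\\
\hline
$V_r$ & $\asymp r^{-3/2}$ & $\asymp r^{-3}$\rule{0pt}{12pt}\\
$K^{-1}V_r$ & $\asymp r^{-3}$ & $\lesssim r^{-6}$\\
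\hline
\end{tabular}
\end{center}
We have not evaluated $c_0$ and $r_0$, so we make no quantitative claim about the experiment with ten random sensors in \cite{LSU}.
The results of Section~\ref{sec:error} do apply to that experiment.

\section{Conclusion}
\label{sec:conclusion}

Whenever the reduced system is invertible, the posterior errors of the likelihood-informed ROM have closed forms, and the covariance error is of second order in the forward error.
Under Assumption~\ref{ass:pde} and for $r_0\leq r\leq c_0h^{-k}$, the ROM is well defined and its errors have the exact orders given in Theorem~\ref{thm:rates}.
These orders are dictated by the boundary condition of the prior, and the trial basis $K^{-1}V_r$ restores the optimal approximation.
The a priori analysis does not cover ranks beyond $c_0h^{-k}$, nonsymmetric operators, or loads and sensors confined to the boundary, as in the plate example of \cite{LSU}.

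\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for error analysis}
\label{sec:proofs-error}

\begin{proof}[Proof of Lemma~\ref{lem:identities}]
By \eqref{eq:Khat} and \eqref{eq:Ghat}, $\Sobs^{-1}CU\hK^{-1}=\Omega_r\Lambda+\Omega_\bot N$.
This is the first identity in \eqref{eq:id-forward}.
Put $\widehat A=\Sobs^{-1}\hG\Spr$.
Since $W_r^\top\Spr=\Phi_r^\top$,
\[
 \Omega^\top A\Phi=\begin{bmatrix}\Lambda&0\\0&\Sigma\end{bmatrix},\qquad
 \Omega^\top\widehat A\Phi=\begin{bmatrix}\Lambda&0\\N&0\end{bmatrix},
\]
which gives the second identity.
By the Woodbury formula, \eqref{eq:posterior} is equivalent to
\[
 \Gpos=\Spr(I+A^\top A)^{-1}\Spr^\top,\qquad
 \mpos(y)=\mpr+\Spr(I+A^\top A)^{-1}A^\top\Sobs^{-1}(y-G\mpr),
\]
and likewise for $\hG$.
Let $\widehat D=D+N^\top N$ and $\xi_1=\Omega_r^\top\Sobs^{-1}(y-G\mpr)$.
Because $\Omega_r^\top\Sobs^{-1}G=\Lambda W_r^\top=\Omega_r^\top\Sobs^{-1}\hG$, the vector $\Omega^\top\Sobs^{-1}(y-\hG\mpr)$ has the blocks $\xi_1$ and $\xi+\beta$, for every $\mpr$.
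Hence $\pi^y$ and $\widehat\pi^y$ are the images, under the injective map $x\mapsto\mpr+\Spr\Phi x$, of
\begin{equation}
\label{eq:products}
 \cN(x_1,D^{-1})\otimes\cN\big(x_2,(I+\Sigma^\top\Sigma)^{-1}\big)
 \qquad\text{and}\qquad
 \cN(\widehat x_1,\widehat D^{-1})\otimes\cN(0,I),
\end{equation}
where
\[
 Dx_1=\Lambda\xi_1,\qquad x_2=\Sigma^\top(I+\Sigma\Sigma^\top)^{-1}\xi,\qquad
 \widehat D\widehat x_1=\Lambda\xi_1+N^\top(\xi+\beta).
\]
We have $\zeta=\xi+\beta-Nx_1$, and therefore $\widehat D(\widehat x_1-x_1)=N^\top\zeta$.
Now \eqref{eq:id-cov} and \eqref{eq:id-mean} follow from
\begin{equation}
\label{eq:push}
 \widehat D^{-1}N^\top=D^{-1}N^\top(I+F)^{-1},\qquad D^{-1}-\widehat D^{-1}=\widehat D^{-1}N^\top ND^{-1}.
\end{equation}

Let $y=Y$.
Then $\Sobs^{-1}(Y-G\mpr)\sim\cN(0,I+AA^\top)$, so $\xi_1\sim\cN(0,D)$ and $\xi\sim\cN(0,I+\Sigma\Sigma^\top)$ are independent.
Thus $x_1\sim\cN(0,I-D^{-1})$ and $\E\,\zeta\zeta^\top=M$.

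The divergence between the measures in \eqref{eq:products} is the sum of the divergences between their factors.
By \eqref{eq:push}, twice the divergence between the first factors is
\[
 \tr(\widehat DD^{-1})-r-\log\det(\widehat DD^{-1})+\zeta^\top N\widehat D^{-1}N^\top\zeta
 =\tr[F-\log(I+F)]+\zeta^\top F(I+F)^{-1}\zeta.
\]
Twice the divergence between the second factors is
\[
 \sum_{i>r}\Big(\log(1+\delta_i^2)-\frac{\delta_i^2}{1+\delta_i^2}\Big)+\norm{x_2}_2^2.
\]
Since $\E\norm{x_2}_2^2=\sum_{i>r}\delta_i^2/(1+\delta_i^2)$, taking expectations gives \eqref{eq:id-KL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \eqref{eq:id-forward}, the error is $\norm{[-N\,|\,\Sigma]}_p=e(p,r)$.
This lies between the maximum and the sum of $\norm{N}_p$ and $\norm{\Sigma}_p$.

(ii) The upper block in \eqref{eq:id-cov} is
\[
 X\coloneqq D^{-1}-\widehat D^{-1}=D^{-1/2}F'(I+F')^{-1}D^{-1/2},\qquad F'\coloneqq D^{-1/2}N^\top ND^{-1/2}.
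\]
The eigenvalues of $D$ lie between $d_r=1+\delta_r^2$ and $d_1=1+\delta_1^2$.
Hence $\sigma_j(N)^2/d_1\leq\sigma_j(F')\leq\sigma_j(N)^2/d_r$.
As $x/(1+x)$ is increasing,
\[
 \frac{\sigma_j(N)^2}{d_1(d_1+\sigma_j(N)^2)}\leq\sigma_j(X)\leq\frac{\sigma_j(N)^2}{d_r(d_r+\sigma_j(N)^2)}.
\]
The lower block has singular values $\delta_i^2/(1+\delta_i^2)$, $i>r$.
The matrix $\Spr\Phi$ has full column rank, with squared singular values in $[\lambda_-,\lambda_+]$.
This proves the first two inequalities in \eqref{eq:cov-bound}.

Each entry of the vector defining $q(p,\delta)$ is at most $x^2/(1+x^2)\leq\min\{x^2,x/2\}$, where $x$ is the corresponding singular value of $N$ or $\Sigma$.
So $q(p,\delta)\leq b(p,r)/2$ and
\[
 q(p,\delta)\leq\norm{\diag(N^\top N,\Sigma^\top\Sigma)}_p\leq\norm{[N\,|\,\Sigma]^\top[N\,|\,\Sigma]}_p=e(2p,r)^2.
\]
The second step holds because the block diagonal matrix is the average of the two matrices $[\pm N\,|\,\Sigma]^\top[\pm N\,|\,\Sigma]$, which have equal norms.

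(iii) By \eqref{eq:push},
\[
 (I+F)^{-1}\zeta=\zeta-N(\widehat x_1-x_1)=\Omega_\bot^\top\Sobs^{-1}(y-\hG\hmpos(y))
 =\Omega_\bot^\top(I+\widehat A\widehat A^\top)^{-1}\Sobs^{-1}(y-\hG\mpr).
\]
This vector has norm at most $\widehat\rho$, and $\norm{\xi}_2\leq\rho$.
The first bound now follows from \eqref{eq:id-mean}.
Since $0\preceq F\preceq NN^\top$, we have
\begin{equation}
\label{eq:M}
 I\preceq M\preceq\chi I.
\end{equation}
So the two blocks in \eqref{eq:id-mean} have expected squared norms at most $\chi\norm{N}_2^2$ and $\norm{\Sigma}_2^2$.
This gives the second bound.

(iv) For $x\geq0$ we have $\frac x{1+x}\leq\log(1+x)\leq\frac12\big(x+\frac x{1+x}\big)$, by monotonicity and convexity of the integrand in $\int_0^x(1+z)^{-1}\mathrm dz$.
Therefore
\[
 x-\log(1+x)+\frac{x}{1+x}\geq\frac x2,\qquad x-\log(1+x)+\frac{\chi x}{1+x}\leq\chi x.
\]
Insert \eqref{eq:M} into \eqref{eq:id-KL} and apply these inequalities to the eigenvalues of $F$.
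\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
(i) We have $\hK=W_r^\top V_r=I$ and $\Sobs^{-1}CU=A\Phi_r=\Omega_r\Lambda$.
So $N=0$, and $\hG=\hG^{\mathrm{OLR}}$ by \eqref{eq:OLR} and \eqref{eq:id-forward}.

(ii) By (i) and Theorem~\ref{thm:main}(iv), the minimum is attained exactly when $\tr F=0$, that is, when $N=0$.
This means that $\ran(\Sobs^{-1}CU)\subset\ran\Omega_r=\ran(\Sobs^{-1}GV_r)$.
Both spaces have dimension $r$, by \eqref{eq:Khat}.

(iii) The measures in \eqref{eq:products} agree if and only if $\Sigma=0$ and $N=0$, and $\Sigma=0$ means $r=\mathfrak r$.
If $\mathfrak r=m$ or $\Spr$ is invertible, then $\ran(\Sobs^{-1}C)\subset\ran A=\ran\Omega_{\mathfrak r}$, so $N=0$ for $r=\mathfrak r$.
\end{proof}

\subsection{Proofs for convergence rates}
\label{sec:proofs-rates}

Assumption~\ref{ass:pde} holds throughout this subsection.
A change of $\sobs$ multiplies $A$ and $N$ by a constant, and leaves $\Omega$, $V_r$, $W_r$, $\hK$ and $\hG$ unchanged.
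We therefore take $\sobs=1$ until the last step of the proof of Theorem~\ref{thm:rates}.

We identify $\R^m$ isometrically with the functions that are constant on each $\cO_j$, using the orthonormal basis $|\cO_j|^{-1/2}\mathbf 1_{\cO_j}$.
Then
\[
 \Sobs^{-1}Cu=I_hu\coloneqq\sum_ju(z_j)\mathbf 1_{\cO_j},\qquad A=\cG B^{-s/2},\qquad \cG\coloneqq I_hK^{-1}.
\]
For $a\geq0$ let $X_a=\dom B^{a/2}$, with norm $|g|_a=\norm{B^{a/2}g}$ and inner product $(\cdot,\cdot)_a$.
For $0<\varepsilon\leq1$ and $u\in H^2$, let
\[
 [u]_\varepsilon\coloneqq\norm{u}+\varepsilon^2\norm{u}_{H^2}.
\]

We use the following standard facts; see e.g.\ \cite{BS,LM}.
We have $X_1=H^1$, with $|g|_1\asymp\norm{g}_{H^1}$, and $|g|_2\asymp\norm{g}_{H^2}$ on $X_2$.
By Weyl's law, the $i$th eigenvalue of $B$ is $\asymp i^{2/k}$.
The spaces $X_a$ form a Hilbert scale, so an operator with norm $c$ from $X_0$ to $X_0$ and norm $c'$ from $X_a$ to $X_{a'}$ has norm at most $c^{1-\tau}(c')^\tau$ from $X_{\tau a}$ to $X_{\tau a'}$, for $0\leq\tau\leq1$.
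There is an extension $u\mapsto\tilde u$ to $\R^k$ that is bounded on $H^l$ for $l=0,1,2$.
Finally,
\begin{equation}
\label{eq:standard}
 \norm{u}_{H^1}^2\lesssim\norm{u}\,\norm{u}_{H^2},\qquad
 \norm{u}_{L^2(\partial\cO)}^2\lesssim\norm{u}\,\norm{u}_{H^1}.
\end{equation}

The first lemma does not involve the LIS.

\begin{lemma}[Sampling and smoothing]
\label{lem:tools}
There is a constant $\vartheta\in(0,1]$ such that the following holds if $0<\varepsilon\leq1$ and $h\leq\vartheta\varepsilon$.
For $u\in H^2$, $f\in L^2$ and $g\in X_s$,
\begin{gather}
 \norm{u-I_hu}\lesssim(h/\varepsilon)[u]_\varepsilon,\label{eq:sampling}\\
 \norm{\cG f}\lesssim\norm{K^{-1}f}+h\varepsilon\norm{f},\qquad
 \norm{K^{-1}f}\lesssim\norm{\cG f}+h\varepsilon\norm{f},\label{eq:compare}\\
 \norm{g}\lesssim\varepsilon^{-2}\norm{\cG g}+\varepsilon^s|g|_s.\label{eq:interp}
\end{gather}
Moreover, there is a linear map $J_\varepsilon:L^2\to C_c^\infty(\cO)$ of rank $\lesssim\varepsilon^{-k}$ such that
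\begin{equation}
\label{eq:smoothing}
 \varepsilon^{-2}\norm{\cG(f-J_\varepsilon f)}+\norm{J_\varepsilon f}+\varepsilon^s|J_\varepsilon f|_s\lesssim\norm{f}.
\end{equation}
\end{lemma}

\begin{proof}
For a cube $Q$, let $Q'$ be the closed concentric cube with three times the side length.

\emph{Step 1: sampling.}
Tile $\R^k$ by cubes $Q$ of side $h$.
If $z\in Q\cap\cO_j$, then $z_j\in Q'$.
Since $k\leq3$, the Sobolev and Poincar\'e inequalities give, after scaling,
\[
 h^k\sup_{z,z'\in Q'}|\tilde u(z)-\tilde u(z')|^2\lesssim h^2\norm{\tilde u}_{H^1(Q')}^2+h^4\norm{\tilde u}_{H^2(Q')}^2.
\]
The cubes $Q'$ have bounded overlap, so $\norm{u-I_hu}\lesssim h\norm{u}_{H^1}+h^2\norm{u}_{H^2}$.
By \eqref{eq:standard}, $\varepsilon\norm{u}_{H^1}\lesssim[u]_\varepsilon$, and \eqref{eq:sampling} follows.
For $u=K^{-1}f$ it gives
\[
 \norm{\cG f-K^{-1}f}\lesssim(h/\varepsilon)\norm{K^{-1}f}+h\varepsilon\norm{f}.
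\]
This proves \eqref{eq:compare} if $\vartheta$ is small.

\emph{Step 2: smoothing.}
Now tile $\R^k$ by cubes of side $\varepsilon$, and keep the $\lesssim\varepsilon^{-k}$ cubes $Q$ that meet $\cO$.
By the cone property of $\cO$, each $Q'\cap\cO$ contains a ball of radius $c\varepsilon$, where $c>0$ depends only on $\cO$.
Let $\psi_Q\geq0$ be a fixed smooth bump function, translated and dilated to have compact support in this ball.
Let $\ell_{Q,0},\dots,\ell_{Q,k}$ be an orthonormal basis of the affine functions in $L^2(\psi_Q\,\mathrm dz)$.
By scaling, $|\ell_{Q,i}|+\varepsilon|\nabla\ell_{Q,i}|\lesssim\varepsilon^{-k/2}$ on $Q'$.
Define an operator $T$ and its adjoint $J_\varepsilon$ by
\[
 T\varphi=\sum_{Q,i}(\varphi,\psi_Q\ell_{Q,i})\,\mathbf 1_Q\ell_{Q,i},\qquad
 J_\varepsilon f=\sum_{Q,i}(f,\mathbf 1_Q\ell_{Q,i})\,\psi_Q\ell_{Q,i}.
\]
The map $\varphi\mapsto\sum_i(\varphi,\psi_Q\ell_{Q,i})\ell_{Q,i}$ reproduces affine functions and is uniformly bounded on $L^2(Q')$.
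We apply the Bramble--Hilbert lemma to $\tilde\varphi$ on each $Q'$ and sum, to get
\begin{equation}
\label{eq:BH}
 \norm{\varphi-T\varphi}\lesssim\varepsilon^l\norm{\varphi}_{H^l},\qquad l=1,2.
\end{equation}
Hence $(I-T)K^{-1}$ and its adjoint $K^{-1}(I-J_\varepsilon)$ have norm $\lesssim\varepsilon^2$ on $L^2$.
Next, $|(f,\mathbf 1_Q\ell_{Q,i})|\lesssim\norm{f}_{L^2(Q\cap\cO)}$, and $\norm{\psi_Q\ell_{Q,i}}_{H^j}\lesssim\varepsilon^{-j}$ for each fixed integer $j\geq0$.
By bounded overlap, $\norm{J_\varepsilon f}_{H^j}\lesssim\varepsilon^{-j}\norm{f}$.
As $J_\varepsilon f\in C_c^\infty(\cO)$, it follows that $\norm{KJ_\varepsilon f}\lesssim\varepsilon^{-2}\norm{f}$ and $|J_\varepsilon f|_{2j}\lesssim\varepsilon^{-2j}\norm{f}$.
Interpolation gives $|J_\varepsilon f|_s\lesssim\varepsilon^{-s}\norm{f}$.
Together with \eqref{eq:compare}, these bounds prove \eqref{eq:smoothing}.

\emph{Step 3: proof of \eqref{eq:interp}.}
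We have $\norm{g}^2=(g,g-Tg)+(KJ_\varepsilon g,K^{-1}g)$.
By \eqref{eq:BH} and the bound on $KJ_\varepsilon$,
\[
 \norm{g}\lesssim\varepsilon|g|_1+\varepsilon^{-2}\norm{K^{-1}g}.
\]
This inequality does not involve the sensors and holds for all $\varepsilon\in(0,1]$.
Apply it with $\tau\varepsilon$ in place of $\varepsilon$, and use $\varepsilon|g|_1\leq\norm{g}+\varepsilon^s|g|_s$, which holds because $s\geq1$.
For a small constant $\tau$, the term $\tau\norm{g}$ can be absorbed, so that $\norm{g}\lesssim\varepsilon^{-2}\norm{K^{-1}g}+\varepsilon^s|g|_s$.
Now insert \eqref{eq:compare}.
The resulting term $(h/\varepsilon)\norm{g}$ can be absorbed if $\vartheta$ is small.
\end{proof}

From now on let $\eta\coloneqq r^{-1/k}$, $P\coloneqq P_r$ and $\cV\coloneqq\ran V_r$.
The condition $r\leq c_0h^{-k}$ says that $h/\eta\leq c_0^{1/k}$.
We shall decrease $c_0$ finitely many times, which does not affect constants already obtained.

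\begin{lemma}[Approximation by the LIS]
\label{lem:LIS}
If $c_0$ is small enough and $1\leq r\leq c_0h^{-k}$, then $\norm{\cG}_\infty\lesssim1$ and $\delta_r\asymp\delta_{r+1}\asymp\eta^{s+2}$.
Moreover, for $f\in L^2$ and $u\in H^2$,
\begin{gather}
 \norm{Pf}\lesssim\eta^{-2}\norm{\cG f},\qquad [Pf]_\eta\lesssim\norm{f},\qquad
 \norm{K^{-1}(f-Pf)}\lesssim\eta^2\norm{f},\label{eq:P}\\
 [u-Pu]_\eta\lesssim\eta^{3/2}\norm{u}_{H^2}.\label{eq:three-halves}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: singular values.}
By \eqref{eq:compare}, $\norm{\cG}_\infty\lesssim1$.
We claim that $\sigma_i(\cG)\lesssim i^{-2/k}$ for $i\leq r$.
Let $c_1\geq1$ satisfy $\rank J_\varepsilon\leq c_1\varepsilon^{-k}$.
For $i<2c_1$ the claim follows from $\norm{\cG}_\infty\lesssim1$.
Otherwise $\varepsilon=(2c_1/i)^{1/k}$ lies in $[\eta,1]$ and $\rank J_\varepsilon<i$, so the claim follows from \eqref{eq:smoothing}.
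With $i=\lceil r/2\rceil$ we obtain
\[
 \delta_r\leq\sigma_{2i-1}(\cG B^{-s/2})\leq\sigma_i(\cG)\,\sigma_i(B^{-s/2})\lesssim\eta^{s+2}.
\]
On the span of the first $r+1$ eigenfunctions of $B$ we have $|g|_s\lesssim\eta^{-s}\norm{g}$.
Apply \eqref{eq:interp} on this span with $\varepsilon=\tau\eta$, where the constant $\tau$ is so small that the last term can be absorbed.
This is allowed if $c_0^{1/k}\leq\vartheta\tau$.
It gives $\norm{\cG g}\gtrsim\eta^2\norm{g}\gtrsim\eta^{s+2}|g|_s$.
By the max--min principle, $\delta_{r+1}\gtrsim\eta^{s+2}$.

\emph{Step 2: bounds in $X_0$ and $X_s$.}
Since $P\Spr=\Spr\Phi_r\Phi_r^\top$, the restriction of $P$ to $X_s$ is the orthogonal projector of $X_s$ onto $\cV$.
The definitions of $V_r$ and $W_r$ also give, for $f\in L^2$ and $g\in X_s$,
\[
 \cG P=\Omega_r\Omega_r^\top\cG,\qquad |Pf|_s\leq\delta_r^{-1}\norm{\cG f},\qquad
 \norm{\cG(g-Pg)}\leq\delta_{r+1}|g-Pg|_s.
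\]
Combining these with Step 1 and with \eqref{eq:interp} for $\varepsilon=\eta$, we get
\begin{equation}
\label{eq:basic}
 \norm{Pf}+\eta^s|Pf|_s\lesssim\eta^{-2}\norm{\cG f},\qquad
 \norm{g-Pg}\lesssim\eta^s|g-Pg|_s\leq\eta^s|g|_s.
\end{equation}
This contains the first bound in \eqref{eq:P}.
Now write $f=(f-g)+g$ with $g=J_\eta f$.
By \eqref{eq:basic} and \eqref{eq:smoothing},
\begin{equation}
\label{eq:stable}
 \norm{Pf}+\eta^s|Pf|_s\lesssim\eta^{-2}\norm{\cG(f-g)}+\norm{g}+\eta^s|g|_s\lesssim\norm{f}.
\end{equation}
Similarly, $\norm{\cG(f-Pf)}\leq\norm{\cG(f-g)}+\delta_{r+1}|g|_s\lesssim\eta^2\norm{f}$.
With \eqref{eq:compare} and \eqref{eq:stable}, this proves the third bound in \eqref{eq:P}.

\emph{Step 3: duality and interpolation.}
If $v\in X_s$ and $|(v,\varphi)_s|\leq c\norm{\varphi}$ for all $\varphi\in X_s$, then $v\in X_{2s}$ and $|v|_{2s}\leq c$, because $B^{s/2}$ is self-adjoint.
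Let $f\in L^2$, $g\in X_{2s}$ and $\varphi\in X_s$.
By orthogonality, \eqref{eq:basic} and \eqref{eq:stable},
\begin{align*}
 |(Pf,\varphi)_s|&=|(Pf,P\varphi)_s|\lesssim\eta^{-2s}\norm{f}\,\norm{\varphi},\\
 |(Pg,\varphi)_s|&=|(B^sg,P\varphi)|\lesssim|g|_{2s}\norm{\varphi},\\
 |g-Pg|_s^2&=(B^sg,g-Pg)\lesssim\eta^s|g|_{2s}\,|g-Pg|_s.
\end{align*}
Hence $|Pf|_{2s}\lesssim\eta^{-2s}\norm{f}$ and $|Pg|_{2s}\lesssim|g|_{2s}$, and by \eqref{eq:basic} also $\norm{g-Pg}\lesssim\eta^{2s}|g|_{2s}$.
We interpolate each of these bounds with the $L^2$ bound on $P$ or $I-P$ from \eqref{eq:stable}, using $\tau=1/s\leq1$.
For $f\in L^2$ and $g\in X_2$ this gives
\[
 |Pf|_2\lesssim\eta^{-2}\norm{f},\qquad |Pg|_2\lesssim|g|_2,\qquad \norm{g-Pg}\lesssim\eta^2|g|_2.
\]
This proves the second bound in \eqref{eq:P}, and also
\begin{equation}
\label{eq:second-order}
 [g-Pg]_\eta\lesssim\eta^2|g|_2,\qquad g\in X_2.
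\end{equation}

\emph{Step 4: the boundary layer.}
Given $u\in H^2$, let $g=(I+\eta^2B)^{-1}u\in X_2$ and $w=u-g=\eta^2Bg$.
Put $\kappa^2=|w|_1^2+\eta^{-2}\norm{w}^2$.
Since $(g,w)_1=(Bg,w)=\eta^{-2}\norm{w}^2$, Green's formula and \eqref{eq:standard} give
\[
 \kappa^2=(u,w)_1=(\alpha_0u-\alpha_1\nabla^2u,w)+\alpha_1\int_{\partial\cO}(\gamma u)\,w
 \lesssim\norm{u}_{H^2}\norm{w}^{1/2}|w|_1^{1/2}\leq\eta^{1/2}\norm{u}_{H^2}\,\kappa.
\]
Thus $\eta^2|g|_2=\norm{w}\leq\eta\kappa\lesssim\eta^{3/2}\norm{u}_{H^2}$.
Since $\norm{w}_{H^2}\lesssim\norm{u}_{H^2}+|g|_2$, we also have $[w]_\eta\lesssim\eta^{3/2}\norm{u}_{H^2}$.
Finally, write $u-Pu=w-Pw+(g-Pg)$, and apply \eqref{eq:P} and \eqref{eq:second-order} to obtain \eqref{eq:three-halves}.
\end{proof}

The next lemma is a uniform inf-sup condition for the ROM.

\begin{lemma}[Stability]
\label{lem:infsup}
If $c_0$ is small enough and $1\leq r\leq c_0h^{-k}$, then $[v]_\eta\lesssim\norm{\Omega_r^\top I_hv}_2$ for all $v\in\cV$.
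\end{lemma}

\begin{proof}
Write $\norm{f}_-=\norm{K^{-1/2}f}$, so that $\norm{f}_-^2\leq\norm{f}\,\norm{K^{-1}f}$.

\emph{Step 1: an inverse estimate.}
Split $v\in\cV$ as $v'+v''$, where $v'$ is the spectral projection of $v$ onto the part of the spectrum of $K$ in $(0,\eta^{-2}]$.
Then $\norm{v'}\leq\eta^{-1}\norm{v}_-$ and $\norm{K^{-1}v''}\leq\eta\norm{v}_-$.
Since $v=Pv'+Pv''$, \eqref{eq:P} and \eqref{eq:compare} give
\[
 \norm{v}\lesssim\norm{v'}+\eta^{-2}\norm{\cG v''}\lesssim\eta^{-1}\norm{v}_-+(h/\eta)\norm{v}.
\]
For small $c_0$ the last term can be absorbed. Therefore
\begin{equation}
\label{eq:inverse}
 \norm{v}\lesssim\eta^{-1}\norm{v}_-\qquad\text{and hence}\qquad\norm{v}\lesssim\eta^{-2}\norm{K^{-1}v},\qquad v\in\cV.
\end{equation}

\emph{Step 2: an auxiliary projector.}
Let $R:L^2\to\cV$ be the projector that is orthogonal with respect to $\norm{\cdot}_-$.
It is characterised by $f-Rf\perp K^{-1}\cV$ in $L^2$.
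By \eqref{eq:P}, $\norm{f-Pf}_-\lesssim\eta\norm{f}$.
Hence, by \eqref{eq:inverse},
\[
 \norm{Rf}\leq\norm{Pf}+\norm{R(f-Pf)}\lesssim\norm{f}+\eta^{-1}\norm{f-Pf}_-\lesssim\norm{f}.
\]

\emph{Step 3: a test function.}
Let $0\neq v\in\cV$, and let $w$ be its $L^2$-orthogonal projection onto $K^{-1}\cV$.
Then $Rw=v$.
So $\norm{v}\lesssim\norm{w}$, and $(v,w)=\norm{w}^2\gtrsim\norm{v}\,\norm{w}$.
We have $[v]_\eta\lesssim\norm{v}$ by \eqref{eq:P}, and $[w]_\eta\lesssim\norm{w}$ by \eqref{eq:inverse} applied to $Kw\in\cV$.
Thus \eqref{eq:sampling} gives $\norm{I_hw}\lesssim\norm{w}$ and
\[
 |(I_hv,I_hw)-(v,w)|\lesssim(h/\eta)\norm{v}\,\norm{w}.
\]
Note that $I_hw=\cG Kw\in\cG\cV=\ran\Omega_r$.
For small $c_0$ we conclude that
\[
 [v]_\eta\norm{w}\lesssim\norm{v}\,\norm{w}\lesssim(I_hv,I_hw)\lesssim\norm{\Omega_r^\top I_hv}_2\,\norm{w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
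By Lemma~\ref{lem:LIS}, $t(\infty,r)=\delta_{r+1}\asymp\eta^{s+2}$, and in particular $r<\mathfrak r$.
By Lemma~\ref{lem:infsup}, the square matrix $\hK=\Lambda^{-1}\Omega_r^\top I_hV_r$ is injective.
This proves (i).
Part (iv) follows from Proposition~\ref{prop:optimal}(i) and Theorem~\ref{thm:main}.
For the rest of the proof, $U=V_r$.

\emph{Step 1: the upper bound in (ii).}
For $f\in L^2$, let $u=K^{-1}f$ and $\widehat u=V_r\hK^{-1}W_r^\top f\in\cV$.
Then $\Omega_r^\top I_h\widehat u=\Lambda W_r^\top f=\Omega_r^\top I_hu$.
By Lemma~\ref{lem:infsup} and \eqref{eq:sampling},
\[
 [\widehat u-Pu]_\eta\lesssim\norm{\Omega_r^\top I_h(u-Pu)}_2\lesssim[u-Pu]_\eta.
\]
With \eqref{eq:three-halves} we obtain
\begin{equation}
\label{eq:state-error}
 \norm{\Sobs^{-1}(G-\hG)f}_2=\norm{I_h(u-\widehat u)}\lesssim[u-\widehat u]_\eta\lesssim\eta^{3/2}\norm{f}.
\end{equation}
Since $s>k/2$, the operator $\Spr=B^{-s/2}$ is Hilbert--Schmidt.
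Hence $e(2,r)\lesssim\eta^{3/2}$.

\emph{Step 2: the lower bound in (ii).}
The map $\gamma K^{-1}:L^2\to L^2(\partial\cO)$ is bounded, and it is nonzero by Assumption~\ref{ass:pde}(iii).
By density we can fix $f_0\in C_c^\infty(\cO)$, depending only on $K$ and $B$, with $\gamma K^{-1}f_0\neq0$.
Let $w=u-\widehat u$ be the state error for $f=f_0$.
Since $\widehat u\in\cV\subset\dom B$, we have $\gamma w=\gamma K^{-1}f_0$, whatever the value of $r$.
By \eqref{eq:state-error}, $\norm{w}_{H^2}\lesssim\eta^{-1/2}$.
We apply the trace inequality in \eqref{eq:standard} to $w$ and its first derivatives, and then the other inequality in \eqref{eq:standard}:
\[
 1\lesssim\norm{\gamma w}_{L^2(\partial\cO)}^4\lesssim\norm{w}_{H^1}^2\norm{w}_{H^2}^2
 \lesssim\norm{w}\,\norm{w}_{H^2}^3\lesssim\eta^{-3/2}\norm{w}.
\]
On the other hand, $\norm{w-I_hw}\lesssim(h/\eta)\eta^{3/2}$ by \eqref{eq:sampling} and \eqref{eq:state-error}.
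After a last decrease of $c_0$, it follows that
\begin{equation}
\label{eq:witness}
 \norm{\Sobs^{-1}(G-\hG)f_0}_2=\norm{I_hw}\gtrsim\eta^{3/2}.
\end{equation}
As $f_0=\Spr B^{s/2}f_0$, this gives $e(\infty,r)\gtrsim\eta^{3/2}$.
For $p\geq2$ we have $e(\infty,r)\leq e(p,r)\leq e(2,r)$, so (ii) follows from Theorem~\ref{thm:main}(i).

\emph{Step 3: the posterior errors.}
Now let $\sobs$ be arbitrary.
By \eqref{eq:state-error}, $\chi\lesssim1$.
We also have $e(2p,r)\leq e(2,r)$ for $p\geq1$, and
\[
 \tr F+\sum_{i>r}\log(1+\delta_i^2)\leq\norm{N}_2^2+\norm{\Sigma}_2^2=e(2,r)^2\lesssim\eta^3.
\]
So the upper bounds in (iii) follow from Theorem~\ref{thm:main}.

For the lower bounds, put
\[
 a_1=\Phi_r^\top B^{s/2}f_0,\qquad a_2=\Phi_\bot^\top B^{s/2}f_0,\qquad g_0=B^sf_0+G^\top\Gobs^{-1}Gf_0.
\]
All three have norm $\lesssim1$, because $f_0$ is fixed and $\norm{\cG}_\infty\lesssim1$.
We also have $\delta_1\lesssim1$ and $\norm{F}_\infty\leq e(\infty,r)^2\lesssim1$.
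By \eqref{eq:id-forward} and \eqref{eq:witness}, $\norm{\Sigma a_2-Na_1}_2\gtrsim\eta^{3/2}$, while $\norm{\Sigma a_2}_2\lesssim\delta_{r+1}\lesssim\eta^3$.
So if $r\geq r_0$ and $r_0$ is large enough, then
\[
 \norm{Na_1}_2\gtrsim\eta^{3/2}.
\]
Hence $\tr F\geq\norm{N}_\infty^2/(1+\delta_1^2)\gtrsim\eta^3$, and Theorem~\ref{thm:main}(iv) gives the lower bound for the divergence.

Since $\Spr^\top g_0=(I+A^\top A)B^{s/2}f_0$, the vector $\Phi^\top\Spr^\top g_0$ has the blocks $Da_1$ and $(I+\Sigma^\top\Sigma)a_2$.
Thus \eqref{eq:id-cov} and \eqref{eq:id-mean} give
\begin{align*}
 \big(g_0,(\Gpos-\hGpos)g_0\big)&=(Na_1)^\top(I+F)^{-1}Na_1-(\Sigma a_2)^\top(I+\Sigma\Sigma^\top)\Sigma a_2,\\
 \big(g_0,\hmpos(Y)-\mpos(Y)\big)&=(Na_1)^\top(I+F)^{-1}\zeta-(\Sigma a_2)^\top\xi.
\end{align*}
In the first line, the first term is $\gtrsim\eta^3$ and the subtracted term is $\lesssim\eta^6$.
In the second line, the first term has root mean square $\gtrsim\eta^{3/2}$, because $\E\,\zeta\zeta^\top=M\succeq I$, and the subtracted term has root mean square $\lesssim\eta^3$.
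None of these constants depends on $\mpr$.
After increasing $r_0$, the first terms dominate.
Since $\norm{g_0}\lesssim1$, we conclude that
\[
 \norm{\Gpos-\hGpos}_p\geq\norm{\Gpos-\hGpos}_\infty\gtrsim\eta^3,\qquad
 \E\norm{\mpos(Y)-\hmpos(Y)}^2\gtrsim\eta^3.
\]
As $\eta^3=r^{-3/k}$, this proves (iii).
\end{proof}

\end{document}
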